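\documentclass[a4paper,11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ang}[1]{\langle #1\rangle}
\numberwithin{equation}{section}

\begin{document}
\title{Identification of multiplicative covariate-parameter relationships from a single common observation time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a population whose members follow a linear compartment model in which each parameter is a product of unknown functions of single covariates. The drug concentration is measured once per individual, at the same time for everybody. We prove that this cross-section generically determines the whole concentration-time curve of every individual, provided there are at least two covariates and at least two compartments. The result holds for every strongly connected network with dosing, sampling and elimination in the central compartment. It fails for the one-compartment model with two covariates. The proof uses Ax's theorem on the transcendence of exponentials. For models whose parameters can be recovered from a full curve, we deduce Lipschitz stability, posterior contraction at the one-dimensional minimax rate, and a Bernstein--von Mises theorem. For the two-compartment model, uniqueness holds as soon as four explicit functions of each of two covariates are linearly independent on every interval.
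\end{abstract}

\section{Introduction}

Kinetic parameters are normally estimated from the way a concentration changes over time. In the two-compartment model of pharmacokinetics, a dose $D$ produces concentrations that solve
\begin{equation}\label{eq:two}
\begin{aligned}
V_1\dot s_1&=Q(s_2-s_1)-CL\,s_1, & s_1(0)&=D/V_1,\\
V_2\dot s_2&=Q(s_1-s_2), & s_2(0)&=0,
\end{aligned}
\end{equation}
and only $s_1$ can be measured. In a population model, the parameters $(CL,V_1,Q,V_2)$ are functions of covariates such as age and weight. Following Lie \cite{Lie}, we call the map from covariates to log-parameters the covariate-to-parameter map (CPM). Lie studies Bayesian inference for the CPM when every individual is sampled on a common grid with at least as many times as there are parameters, and asks whether fewer samples can suffice.

Samples can be saved by observing different individuals at different times, but then the population as a whole still traces out a time course. We ask whether time has to vary at all. Suppose that everybody is sampled once, at the same time $t_*>0$ after the dose. Even without noise, the data reveal only one scalar function of the covariates. An unrestricted CPM cannot be recovered from this function, because any change in the rate constants can be offset by a change in the initial concentration. However, the covariate models used in practice are often multiplicative:
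\[
CL(x)=CL_1(x_1)\,CL_2(x_2)\cdots CL_{d_x}(x_{d_x}),
\]
and likewise for the other parameters. Does one cross-section determine a multiplicative CPM whose factors are all unknown continuous functions?

The goal of this paper is to show that generically it does.

\paragraph{Outline}
Section~\ref{sec:model} proves uniqueness when the parameters depend holomorphically on two groups of variables. Section~\ref{sec:forward} passes to continuous CPMs and derives a stability estimate. Section~\ref{sec:bayes} treats the Bayesian inverse problem. Section~\ref{sec:two} gives a sharper criterion for \eqref{eq:two}, together with counterexamples, and Section~\ref{sec:conc} concludes. Four general lemmas are proved in Appendix~\ref{sec:aux}.

\paragraph{Contributions}
The main result is Theorem~\ref{thm:main}. If two of the covariates act on the rate constants through algebraically independent factors, then the concentrations at time $t_*$ determine the concentrations at all times. The uniqueness is global, among all continuous multiplicative CPMs. The network may have any number $n\geq2$ of compartments, and its matrix need not be diagonalisable or have real eigenvalues. The hypothesis holds for power laws with rationally independent exponents, and almost surely for nondegenerate Gaussian random CPMs.

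For identifiable models, Theorems~\ref{thm:contr} and~\ref{thm:bvm} show that generically nothing is lost in the rate of convergence. A CPM of smoothness $\alpha>1$ is recovered from $N$ individuals at the rate $N^{-\alpha/(2\alpha+1)}$, and its smooth linear functionals at the rate $N^{-1/2}$.

\subsection{Related work}

The closest work is \cite{Lie}. It allows a general CPM and a general covariate law, but it requires as many observation times as parameters and a matrix that is diagonalisable over $\R$. We restrict the CPM and the covariate law, and remove both requirements. Nonparametric covariate models with several observation times are also studied in \cite{Hartung,AHM}. Additive covariate modelling in pharmacokinetics goes back at least to \cite{Mandema}.

Structural identifiability theory for compartment models, e.g.\ \cite{MSE}, takes the entire output curve as given. The idea that constraints between parallel experiments can restore identifiability appears in \cite{Cheung}, again for entire curves. Sontag \cite{Sontag} bounds the number of generic experiments needed for a finite-dimensional parameter, and we borrow his dimension count in Proposition~\ref{prop:generic}.

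In additive regression with a known link \cite{HM}, the index is scalar and the link can be inverted. Here the index is a vector and the link is scalar. Models with two additive latent traits and one readout have been fitted in protein biophysics \cite{Otw}. For finitely many covariate values, our question is one of rigidity for a complete bipartite graph. The framework of \cite{CMNT} covers such questions for polynomial measurement functions, whereas ours is transcendental. We know of no earlier uniqueness theorem for nonparametric CPMs observed at one common time.

Our main tools from the literature are Ax's theorem \cite{Ax}, Rosenlicht's theorem on units \cite{Ros}, and the contraction theory in \cite{Nickl}. The proof of Theorem~\ref{thm:bvm} follows the Laplace transform method of \cite{CR,MNP}.

\subsection{Notation}

The covariate space is $\mathcal X=[0,1]^{d_x}$ with $d_x\geq2$. The covariate law $\mu_X$ has a Lebesgue density $\varrho$ that is bounded above and away from zero. We write $\norm{\cdot}$ and $\ang{\cdot,\cdot}$ for the norm and inner product of $L^2(\mu_X)$, and $a\cdot b=\sum_i a_ib_i$ for vectors. Exponentials of vectors are taken componentwise, and $\mathbf 1$ is a vector of ones. The time $t_*>0$ is fixed and known.

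\section{Properties of compartment models with additive parameters}\label{sec:model}

\begin{assumption}\label{as:net}
The model has $n\geq2$ compartments, joined by a strongly connected directed graph. Dosing, sampling and elimination take place only in compartment~$1$.
\end{assumption}

This assumption is in force throughout. Let $k_0$ be the elimination rate and $k_1,\dots,k_{r-1}$ the rates of the edges. For $i\neq j$, the entry $A_{ji}$ of $A(k)$ is the rate of the edge $i\to j$, or zero if there is no such edge. The diagonal is chosen so that the first column sums to $-k_0$ and the other columns sum to zero. If $c$ is the initial concentration, then the observed concentration is
\[
s(t,p)=c\,\bigl(e^{tA(k)}\bigr)_{11},\qquad p=(\log c,q)\in\R^{d_p},\quad k=e^q,\quad d_p=r+1 .
\]
This function is positive for $t\geq0$ and extends to an entire function of $(t,p)$. We first record some properties of its Laplace transform.

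\begin{lemma}\label{lem:tf}
There are polynomials $\phi(z,k)$ and $\chi(z,k)$, monic in $z$ of degrees $\nu-1$ and $\nu$, such that $((z-A(k))^{-1})_{11}=\phi/\chi$ for every $k\in\C^r$, and the following hold.
\begin{enumerate}
\item $F:=\chi/\phi=k_0+z+z\Psi(z,k)$, where $\Psi$ does not involve $k_0$ and is a linear form in the rates of the edges leaving compartment~$1$.
\item $\chi=k_0\phi+\chi_0$, where $\phi$ and $\chi_0$ do not involve $k_0$, and $\chi_0(0,k)=0$.
\item The product $\Delta(k)$ of the discriminant of $\chi$ and the resultant of $\phi$ and $\chi$ is a nonzero polynomial.
\item The functions $F$, $\partial_zF$ and $k_i\partial_{k_i}F$, $0\leq i<r$, span a complex vector space of dimension at least five.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tf}]
Write
\[
A=\begin{bmatrix}-k_0-\mathbf 1^\top b&-\mathbf 1^\top B\\ b&B\end{bmatrix},
\]
where $b$ contains the rates of the edges leaving compartment $1$, and $B$ involves neither $b$ nor $k_0$. Define $\phi$ and $\chi$ by cancelling the monic greatest common divisor of $\det(z-B)$ and $\det(z-A)$ over $\C(k)$. They are polynomials by Gauss's lemma, and $\phi$ does not involve $k_0$. The Schur complement formula gives statement 1 with $\Psi=\mathbf 1^\top(z-B)^{-1}b$.

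For positive rates, strong connectivity implies that $b\neq0$ and that $e^{tB}$ decays exponentially. Hence $\Psi(0,k)=\int_0^\infty\mathbf 1^\top e^{tB}b\,dt\in(0,\infty)$, which gives statement 2. The resultant is nonzero by construction. When $\phi$ and $\chi_0$ are coprime, the roots of $\chi$ solve $-\chi_0/\phi=k_0$, so they are simple for all but finitely many $k_0$. This gives statement 3.

By statement 1, the span in statement 4 contains $k_0$ and $z\Psi$, and hence $z$. Since $F$ is homogeneous of degree one in $(z,k)$, Euler's identity shows that the span also contains $z\partial_zF$. Suppose that
\[
\gamma_1k_0+\gamma_2z+\gamma_3z\Psi+(\gamma_4+\gamma_5z)\partial_zF=0 .
\]
Only the first term involves $k_0$, so $\gamma_1=0$. For positive rates, $\Psi$ vanishes at infinity and is finite and nonzero at $0$, so it has a pole $z_*\neq0$. There $\partial_zF$ has a pole of higher order than $z\Psi$, and thus $\gamma_4+\gamma_5z_*=0$. Doubling all rates doubles $z_*$, so $\gamma_4=\gamma_5=0$. It follows that $\gamma_3=0$ and $\gamma_2=0$.
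\end{proof}

For the rest of this section, $\Omega=\Omega_1\times\Omega_2$ is a product of two complex polydiscs. To \emph{shrink} $\Omega$ is to replace each $\Omega_j$ by a polydisc inside it. Let $S$ be the ring of finite sums of products $f_1f_2$, with $f_j$ holomorphic on $\Omega_j$. Let $K$ be its field of fractions, and let $\overline K$ be the field of meromorphic functions on $\Omega$ that are algebraic over $K$.

\begin{definition}
A map on $\Omega$ is \emph{additive} if it equals $f_1+f_2$, with $f_j$ holomorphic on $\Omega_j$. An additive map $q=u+v:\Omega\to\C^r$ is \emph{free} if the components of $e^u$ are algebraically independent over $\C$, and so are those of $e^v$. An additive map $p=(\log c,q)$ is free if $q$ is.
\end{definition}

Freeness survives shrinking, and it implies $\Delta(k)\not\equiv0$. The exponential of an additive function is a unit of $S$. The next three lemmas are proved in Appendix~\ref{sec:aux}. The first is a consequence of Ax's theorem, of Lindemann--Weierstrass type.

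\begin{lemma}\label{lem:LW}
Let $f_1,\dots,f_m\in\overline K$ be holomorphic, and suppose that no difference $f_i-f_j$ with $i\neq j$ is additive. Then $e^{f_1},\dots,e^{f_m}$ are linearly independent over $\overline K$.
\end{lemma}

\begin{lemma}\label{lem:ring}
An element of $K$ that is integral over $S$ belongs to $S$ after shrinking $\Omega$. Every unit of $S$ is a single product $f_1f_2$.
\end{lemma}

The third lemma lets us treat $u$ and $v$ as independent coordinates in any argument about polynomial relations.

\begin{lemma}\label{lem:coord}
Let $u+v$ be free, and let $\xi$ and $\eta$ be finite tuples of holomorphic functions on $\Omega_1$ and $\Omega_2$ respectively. Let $R$ be a polynomial with $R(e^u,\xi,e^v,\eta)\not\equiv0$. Then there are holomorphic tuples $\xi'$ and $\eta'$ on polydiscs in $\C^r$ such that, for all $u'$ and $v'$ in these polydiscs, the point $(e^{u'},\xi'(u'),e^{v'},\eta'(v'))$ satisfies every polynomial identity satisfied by $(e^u,\xi,e^v,\eta)$ and is not a zero of $R$.
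\end{lemma}

We now show that a cross-section determines the time course up to a common shift of the eigenvalues.

\begin{proposition}\label{prop:shift}
Let $p,\tilde p:\Omega\to\C^{d_p}$ be additive, with $s(t_*,\tilde p)=s(t_*,p)$. Suppose that $\chi(z,k)$ is irreducible in $K[z]$. Then, after shrinking $\Omega$, there is an additive function $\tau$ such that for all $t$ and $z$,
\begin{equation}\label{eq:shift}
s(t,\tilde p)=e^{(t_*-t)\tau}s(t,p),\qquad \chi(z,\tilde k)=\chi(z+\tau,k),\qquad \phi(z,\tilde k)=\phi(z+\tau,k).
\end{equation}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:shift}]
Shrink $\Omega$ so that the distinct roots $\lambda_i$ of $\chi(\cdot,k)$ and $\tilde\lambda_j$ of $\chi(\cdot,\tilde k)$ are holomorphic and have constant multiplicities. By irreducibility, the $\lambda_i$ are simple and $\phi(\lambda_i,k)\not\equiv0$. The residue theorem gives
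\begin{equation}\label{eq:exp}
s(t,p)=\sum_{i=1}^{\nu}a_ie^{t\lambda_i},\quad a_i=\frac{c\,\phi(\lambda_i,k)}{\partial_z\chi(\lambda_i,k)}\in\overline K\setminus\{0\},\qquad s(t,\tilde p)=\sum_{j=1}^{\tilde\nu}\tilde a_j(t)e^{t\tilde\lambda_j},
\end{equation}
where $\tilde\nu\leq\nu$ and $\tilde a_j\in\overline K[t]$.

Suppose that $\kappa=\lambda_i-\lambda_j\in K$. Then $\chi(z+\kappa,k)$ and $\chi(z,k)$ are monic, irreducible and share a root, so they are equal. Comparing the coefficients of $z^{\nu-1}$ gives $\kappa=0$. Thus the $\lambda_i$ lie in $\nu$ different classes modulo additive functions.

Group the terms of $s(t_*,p)-s(t_*,\tilde p)=0$ by the class of the exponent. By Lemma~\ref{lem:LW}, each group sums to zero. Hence the class of each $\lambda_i$ contains some $\tilde\lambda_j$. It follows that $\tilde\nu=\nu$, so the $\tilde\lambda_j$ are simple and the $\tilde a_j$ do not depend on $t$. After relabelling,
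\[
\tilde\lambda_i=\lambda_i-\tau^{(i)},\qquad \tilde a_i=a_ie^{t_*\tau^{(i)}},\qquad \tau^{(i)}\text{ additive}.
\]
Put $\tau=\tau^{(1)}$. The polynomial $\chi(z-\tau,\tilde k)\in K[z]$ is monic of degree $\nu$ and vanishes at $\lambda_1$, so it equals $\chi(z,k)$. Therefore $\lambda_i-\tau$ is a root of $\chi(\cdot,\tilde k)$ in the class of $\lambda_i$, which forces $\tau^{(i)}=\tau$. This proves the first two identities in \eqref{eq:shift}. Setting $t=0$ gives $\tilde c=ce^{t_*\tau}$, and the third identity follows by taking Laplace transforms.
\end{proof}

For free parameters, the next two lemmas verify the irreducibility and rule out the shift.

\begin{lemma}\label{lem:irr}
If $q=u+v$ is free, then $\chi(z,k)$ is irreducible in $K[z]$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:irr}]
Suppose that $\chi=\chi_1\chi_2$, with monic factors of positive degree. Their coefficients are integral over $S$, so by Lemma~\ref{lem:ring} we may assume that they lie in $S$. By Lemma~\ref{lem:coord} with $R=\Delta(k)$, we may also assume that $u$ and $v$ are coordinates and that the roots of $\chi$ are distinct holomorphic functions of $u+v$. Each $\chi_j$ collects a fixed subset of these roots, so its coefficients depend only on $u+v$.

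Fix a point of $\Omega$, with rates $k^*$, and displace $u_0$ by $\zeta$ and $v_0$ by $\zeta'$. Each coefficient becomes a holomorphic germ $\kappa$ that satisfies a Levi-Civita equation $\kappa(\zeta+\zeta')=\sum_{l=1}^Lf_l(\zeta)g_l(\zeta')$. All derivatives of $\kappa$ lie in the span of the $f_l$. Hence $\kappa$ solves a linear ODE with constant coefficients, and is entire. We obtain a factorisation
\[
k_0^*e^{\zeta}\phi(z,k^*)+\chi_0(z,k^*)=\chi_1(z,\zeta)\chi_2(z,\zeta)\qquad\text{on }\C^2 .
\]
Since $\phi$ and $\chi_0$ are coprime at $k^*$, the zero set of the left side is the Riemann surface of $\zeta=\log(-\chi_0/(k_0^*\phi))$ over $\{z:\phi\chi_0\neq0\}$. This surface is connected, because $\deg\chi_0=\deg\phi+1$, so that a large circle changes the logarithm by $2\pi\mathrm i$. One of the $\chi_j$ therefore vanishes on all of it. This is impossible, since the left side has $\nu$ distinct roots at $\zeta=0$.
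\end{proof}

\begin{lemma}\label{lem:noshift}
Let $q=u+v$ be free, and let $\tau=\tau_1+\tau_2$ and $\ell=\ell_1+\ell_2$ be additive functions with $\chi(\tau,k)=e^{\ell}\phi(\tau,k)$. Then $\tau=0$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:noshift}]
Suppose that $\tau\not\equiv0$. Since $\Delta(k)\not\equiv0$, we have $\phi(\tau,k)\not\equiv0$. Apply Lemma~\ref{lem:coord} with $\xi=(\tau_1,e^{\ell_1})$, $\eta=(\tau_2,e^{\ell_2})$ and $R=\tau e^\ell\phi(\tau,k)$. We may then assume that $u$ and $v$ are coordinates, that $\tau$ and $\phi(\tau,k)$ have no zeros, and that
\begin{equation}\label{eq:F}
F\bigl(\tau_1(u)+\tau_2(v),e^{u+v}\bigr)=e^{\ell_1(u)+\ell_2(v)} .
\end{equation}
Let $\Gamma(u,v)\in\C^{r+2}$ be the value of $F^{-1}(F,\partial_zF,(k_i\partial_{k_i}F)_i)$ at $(\tau,k)$, and let $\rho(u,v)$ be its second component. Differentiating \eqref{eq:F} in $u$ and in $v$ gives
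\begin{equation}\label{eq:planes}
\Gamma=(1,0,\nabla\ell_1(u))+\rho\,(0,1,-\nabla\tau_1(u))=(1,0,\nabla\ell_2(v))+\rho\,(0,1,-\nabla\tau_2(v)).
\end{equation}
Thus $\Gamma(u,v)$ lies in a two-dimensional subspace $E_1(u)$ that depends only on $u$, and in a two-dimensional subspace $E_2(v)$ that depends only on $v$.

We claim that the values of $\Gamma$ span at most four dimensions. If $\rho$ does not depend on $u$, then neither does $\Gamma$, and all values lie in a single $E_1(u')$. Otherwise there are $u',u''$ with $\rho(u',v)\neq\rho(u'',v)$ for a dense set of $v$. For these $v$, the vectors $\Gamma(u',v)$ and $\Gamma(u'',v)$ span $E_2(v)$. Hence all values of $\Gamma$ lie in $E_1(u')+E_1(u'')$, which proves the claim.

By the claim and statement 4 of Lemma~\ref{lem:tf}, the image of $(u,v)\mapsto(\tau,u+v)$ has no interior. This map is therefore nowhere a submersion, which means that $\nabla\tau_1(u)=\nabla\tau_2(v)$ for all $u$ and $v$. By \eqref{eq:planes}, also $\nabla\ell_1(u)=\nabla\ell_2(v)$. So $\tau$ and $\ell$ are affine functions of $q$, and for some $C\neq0$ and $\gamma\in\C^r$,
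\[
\chi(\tau,e^q)-Ce^{\gamma\cdot q}\phi(\tau,e^q)=0 .
\]
Distinct exponentials $e^{m\cdot q}$ are linearly independent over $\C[q]$. The coefficient of $e^{0\cdot q}$ above is a monic polynomial in $\tau$ of degree $\nu$ with constant coefficients, so $\tau$ is constant. Now \eqref{eq:F} reads $k_0+\tau+\tau\Psi(\tau,k)=Ce^{\gamma\cdot q}$. Differentiating in $q_0$ gives $e^{q_0}=\gamma_0Ce^{\gamma\cdot q}$, so $Ce^{\gamma\cdot q}=k_0$. Hence $\Psi(\tau,k)=-1$ on an open set of $k$. This contradicts the linearity in statement 1 of Lemma~\ref{lem:tf}.
\end{proof}

\begin{proposition}\label{prop:hol}
Let $p,\tilde p,h:\Omega\to\C^{d_p}$ be additive, with $p$ free.
\begin{enumerate}
\item If $s(t,\tilde p)=s(t,p)$ on $\Omega$ for $t=t_*$, then this holds for all $t$.
\item If $h\cdot\nabla_ps(t,p)=0$ on $\Omega$ for $t=t_*$, then this holds for all $t$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:hol}]
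By the identity theorem we may shrink $\Omega$. In statement 1, Lemma~\ref{lem:irr} and Proposition~\ref{prop:shift} give \eqref{eq:shift}. Statement 2 of Lemma~\ref{lem:tf} gives $\chi(0,\tilde k)=\tilde k_0\phi(0,\tilde k)$, that is, $\chi(\tau,k)=e^{\tilde q_0}\phi(\tau,k)$. By Lemma~\ref{lem:noshift}, $\tau=0$.

For statement 2, regard $a_i$ and $\lambda_i$ in \eqref{eq:exp} as local functions of the parameter vector. Wherever $\Delta(k)\neq0$, implicit differentiation gives
\begin{equation}\label{eq:lin}
h\cdot\nabla_ps(t_*,p)=c\sum_{i=1}^\nu\frac{\Xi(\lambda_i,k,h)}{(\partial_z\chi(\lambda_i,k))^3}\,e^{t_*\lambda_i},
\end{equation}
for a polynomial $\Xi$ that depends only on the model and on $t_*$. As shown in the proof of Proposition~\ref{prop:shift}, no difference $\lambda_i-\lambda_j$ with $i\neq j$ is additive. By Lemma~\ref{lem:LW}, each $\Xi(\lambda_i,k,h)$ vanishes on $\Omega$. Equivalently, $\Xi$ has zero remainder on division by $\chi$, and this is a system of polynomial identities in $(k,h)$.

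The Taylor coefficients of $c^{-1}h\cdot\nabla_ps(t,p)$ at $t=0$ are also polynomials in $(k,h)$. Suppose that one of them, $T$, does not vanish identically on $\Omega$. Write $h=h_1+h_2$, and apply Lemma~\ref{lem:coord} with $\xi=h_1$, $\eta=h_2$ and $R=T\Delta$. In view of \eqref{eq:lin}, we obtain holomorphic vector fields $h_1',h_2'$ on polydiscs in $\C^{d_p}$, independent of the coordinate $\log c$, such that
\begin{equation}\label{eq:vf}
\bigl(h_1'(p_1)+h_2'(p_2)\bigr)\cdot\nabla_ps(t,p_1+p_2)
\end{equation}
vanishes identically for $t=t_*$, but not for all $t$. Let $\Phi_1^\epsilon,\Phi_2^\epsilon$ be their local flows. Then $s(t,\Phi_1^\epsilon(p_1)+\Phi_2^\epsilon(p_2))=s(t,p_1+p_2)$ for $t=t_*$ and small $\epsilon$. The map $(p_1,p_2)\mapsto p_1+p_2$ is free, so by statement 1 this identity holds for all $t$. Differentiating at $\epsilon=0$ shows that \eqref{eq:vf} vanishes for all $t$, a contradiction.
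\end{proof}

\section{Forward operator for a single observation time}\label{sec:forward}

Multiplicative covariate effects are additive in $p$. Let $\Theta$ be the space of CPMs
\[
\theta(x)=\theta_1(x_1)+\dots+\theta_{d_x}(x_{d_x}),\qquad\theta_j:[0,1]\to\R^{d_p}\text{ continuous},
\]
and define the forward operator by
\[
\G(\theta)(x)=g(\theta(x)),\qquad g(p)=\log s(t_*,p).
\]

\begin{definition}
The \emph{rate factors} of a continuous curve $[0,1]\to\R^{d_p}$ are the exponentials of its last $r$ components. The curve is \emph{free} if its rate factors are algebraically independent on every subinterval of positive length.
\end{definition}

The components $\theta_j$ are determined by $\theta$ up to constants, which do not affect freeness.

\begin{theorem}[One cross-section determines the time course]\label{thm:main}
Suppose that Assumption~\ref{as:net} holds. Let $\theta_0\in\Theta$ be such that $\theta_{0,1}$ and $\theta_{0,2}$ are free.
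\begin{enumerate}
\item If $\theta\in\Theta$ and $\G(\theta)=\G(\theta_0)$, then $s(t,\theta(x))=s(t,\theta_0(x))$ for all $t\geq0$ and $x\in\mathcal X$.
\item If $h\in\Theta$ and $h\cdot\nabla g(\theta_0)=0$ on $\mathcal X$, then $h\cdot\nabla_ps(t,\theta_0)=0$ on $\mathcal X$ for all $t\geq0$.
\end{enumerate}
\end{theorem}

The following lemma, proved in Appendix~\ref{sec:aux}, reduces the theorem to the holomorphic case.

\begin{lemma}\label{lem:env}
Let $w_1,w_2:[0,1]\to\C^m$ be continuous, and let $G$ be entire with $G(w_1(x_1)+w_2(x_2))=0$ on $[0,1]^2$. Then there is a family of open rectangles $I_1\times I_2$ with dense union in $[0,1]^2$, and for each of them holomorphic maps $\hat w_j:\Omega_j\to\C^m$ on polydiscs, such that
\begin{enumerate}
\item $G(\hat w_1+\hat w_2)=0$ on $\Omega_1\times\Omega_2$;
\item every entire function on $\C^{2m}$ that vanishes on $\hat w_1(\Omega_1)\times\hat w_2(\Omega_2)$ also vanishes on $w_1(I_1)\times w_2(I_2)$.
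\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x_3,\dots,x_{d_x}$ and absorb their contributions into the first components. For statement 1, put $G_t(p,\tilde p)=s(t,p)-s(t,\tilde p)$. Apply Lemma~\ref{lem:env} to $w_j=(\theta_{0,j},\theta_j)$ and $G=G_{t_*}$, and write $\hat w_1+\hat w_2=(p,\tilde p)$. By property 2, a polynomial relation that violates the freeness of $p$ would also hold among the rate factors of some $\theta_{0,j}$ on $I_j$. So $p$ is free, and Proposition~\ref{prop:hol} gives $G_t(\hat w_1+\hat w_2)=0$ for all $t$. By property 2 again, $G_t(w_1+w_2)=0$ on $I_1\times I_2$. By density and continuity, this holds on $[0,1]^2$.

Statement 2 follows in the same way, with $w_j=(\theta_{0,j},h_j)$ and $G_t(p,h)=h\cdot\nabla_ps(t,p)$.
\end{proof}

To recover the parameters themselves, we need them to be recoverable from a full curve. We verify this for \eqref{eq:two} in Section~\ref{sec:two}.

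\begin{assumption}\label{as:id}
The map $p\mapsto s(\cdot,p)$ is injective on $\R^{d_p}$. For $p,h\in\R^{d_p}$, if $h\cdot\nabla_ps(t,p)=0$ for all $t$, then $h=0$.
\end{assumption}

Call a curve $\vartheta:[0,1]\to\R^{d_p}$ \emph{spanning} if, for every $p\in\R^{d_p}$, the vectors $\nabla g(p+\vartheta(x))$, $x\in[0,1]$, span $\R^{d_p}$.

\begin{assumption}\label{as:gen}
The components $\theta_{0,1}$ and $\theta_{0,2}$ of $\theta_0\in\Theta$ are free and spanning.
\end{assumption}

The next result shows that this assumption is generic.

\begin{proposition}\label{prop:generic}
The following curves are free. Under Assumption~\ref{as:id} they are also spanning.
\begin{enumerate}
\item $\vartheta(x)=a+\xi(x)b$, where $\xi$ is continuous and strictly increasing, $a,b\in\R^{d_p}$, and the last $r$ components of $b$ are linearly independent over $\mathbb Q$.
\item Almost every path of a continuous process $\vartheta$ whose values at any finitely many distinct points of $(0,1)$ have a joint Lebesgue density.
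\end{enumerate}
\end{proposition}

Power laws correspond to taking for $\xi$ the logarithm of a positive covariate.

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
In case 1, distinct monomials in the rate factors are multiples of exponentials of $\xi$ with distinct exponents, so $\vartheta$ is free. Suppose that $h\cdot\nabla g(p+\vartheta(x))=0$ for all $x$. By analyticity, $h\cdot\nabla g$ vanishes on the line $p+a+\R b$. Apply statement 2 of Theorem~\ref{thm:main} to $\theta_0(x)=p+a+\xi(x_1)b+\xi(x_2)b$ and the constant map $h$. Assumption~\ref{as:id} then gives $h=0$. In particular, $h\cdot\nabla g\not\equiv0$ on $\R^{d_p}$ whenever $h\neq0$.

In case 2, fix a rational interval, $m$ distinct monomials, and $m$ points inside the interval. The determinant of the monomials in the rate factors at these points is a nonzero analytic function of the values of $\vartheta$, so it is almost surely nonzero. There are countably many choices of interval and monomials, so $\vartheta$ is almost surely free. Next, let $m=2d_p$ and consider the real analytic set
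\[
\Sigma=\{(p,h,v_1,\dots,v_m): |h|=1,\ h\cdot\nabla g(p+v_i)=0\text{ for all }i\}.
\]
Its fibres over $(p,h)$ have dimension at most $m(d_p-1)$. Hence $\dim\Sigma\leq2d_p-1+m(d_p-1)<md_p$, and the projection of $\Sigma$ to $(v_1,\dots,v_m)$ is a null set. The values of $\vartheta$ at $m$ fixed points almost surely avoid this set, and then $\vartheta$ is spanning.
\end{proof}

Let $\I h=J\cdot h$, with $J(x)=\nabla g(\theta_0(x))$, be the derivative of $\G$ at $\theta_0$. Let $\overline\Theta$ be the closed subspace of $L^2(\mu_X)$ that consists of the sums $\sum_jh_j(x_j)$ with $h_j\in L^2([0,1],\R^{d_p})$.

\begin{proposition}[Stability estimate]\label{prop:stab}
Suppose that Assumptions~\ref{as:net}, \ref{as:id} and~\ref{as:gen} hold.
\begin{enumerate}
\item There is $c_1>0$ such that $\norm{\I h}\geq c_1\norm{h}$ for all $h\in\overline\Theta$.
\item For every $\mathcal B\subset\Theta$ that is compact in the supremum norm, there are $C,\epsilon>0$ such that
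\[
\norm{\theta-\theta'}\leq C\norm{\G(\theta)-\G(\theta')}\qquad\text{for all }\theta\in\mathcal B\text{ and }\theta'\in\Theta\text{ with }\norm{\theta'-\theta_0}_\infty\leq\epsilon .
\]
\end{enumerate}
\end{proposition}

Note that $\theta'$ need not have free components.

\begin{proof}[Proof of Proposition~\ref{prop:stab}]
By the bounds on $\varrho$, we may take $\mu_X$ to be Lebesgue measure. On tuples $\mathbf h=(h_j)_j$ of $L^2$ functions, define $T\mathbf h=\I(\sum_jh_j)$. Then
\[
(T^*T\mathbf h)_j(x_j)=M_j(x_j)h_j(x_j)+\sum_{l\neq j}\int_0^1M_{jl}(x_j,x_l)h_l(x_l)\,dx_l,
\]
where the continuous matrices $M_j$ and $M_{jl}$ are the integrals of $JJ^\top$ over the remaining variables. The variables integrated out in $M_j$ include $x_1$ or $x_2$. By the spanning property, $M_j$ is positive definite at every point, and hence uniformly.

Thus $T^*T$ is the sum of an invertible operator and a compact operator. It has closed range, so $T$ is bounded below on $(\ker T)^\perp$. The formula also shows that the elements of $\ker T$ are continuous. By Theorem~\ref{thm:main} and Assumption~\ref{as:id}, they satisfy $\sum_jh_j=0$. Every $h\in\overline\Theta$ is therefore the sum of a tuple in $(\ker T)^\perp$, and statement 1 follows.

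Choose $\epsilon_1>0$ such that $|\nabla g(p)-J(x)|\leq c_1/2$ whenever $|p-\theta_0(x)|\leq\epsilon_1$. If $\theta$ and $\theta'$ are both uniformly within $\epsilon_1$ of $\theta_0$, then
\[
\norm{\G(\theta)-\G(\theta')}\geq\norm{\I(\theta-\theta')}-\tfrac{c_1}2\norm{\theta-\theta'}\geq\tfrac{c_1}2\norm{\theta-\theta'} .
\]
On the compact set $\{\theta\in\mathcal B:\norm{\theta-\theta_0}_\infty\geq\epsilon_1\}$, the continuous function $\norm{\G(\theta)-\G(\theta_0)}$ has no zero, by Theorem~\ref{thm:main} and Assumption~\ref{as:id}. For small $\epsilon\leq\epsilon_1$, it follows that $\norm{\G(\theta)-\G(\theta')}$ is bounded away from zero on this set, while $\norm{\theta-\theta'}$ is bounded. This proves statement 2.
\end{proof}

\section{The Bayesian inverse problem}\label{sec:bayes}

We observe independent pairs $(Y^{(i)},X^{(i)})$, $1\leq i\leq N$, with
\[
Y^{(i)}=\G(\theta_0)(X^{(i)})+\varepsilon^{(i)}\in\R,\qquad X^{(i)}\sim\mu_X,\quad\varepsilon^{(i)}\sim\mathcal N(0,1),
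\]
where the noise is independent of the covariates. Any other known noise variance amounts to multiplying $g$ by a constant. We parametrise $\theta$ by the tuple $\vartheta=(\theta_j)_j$, viewed as one vector-valued function on $(0,1)$. All Sobolev spaces below are over $(0,1)$.

\begin{assumption}\label{as:prior}
For some $\alpha>1$ and $\frac12<\beta<\alpha-\frac12$, the base prior $\Pi'$ is a centred Gaussian measure on $H^\beta$ whose reproducing kernel Hilbert space is $H^\alpha$, up to equivalence of norms. The components of $\theta_0$ belong to $H^\alpha$.
\end{assumption}

Independent Whittle--Mat\'ern coordinates give such a prior. Put $\delta_N=N^{-\alpha/(2\alpha+1)}$, and let the prior $\Pi_N$ be the law of $\vartheta'/(\sqrt N\delta_N)$ for $\vartheta'\sim\Pi'$.

We use \cite[Theorem 2.2.2]{Nickl} and the small ball estimate in its proof, for a one-dimensional domain and $\kappa=0$. Besides Assumption~\ref{as:prior}, they require that on every ball of $H^\beta$ the map $\vartheta\mapsto\G(\theta)$ be uniformly bounded, and Lipschitz from $L^2$ to $L^2(\mu_X)$. This holds because $g$ is smooth and $\beta>\frac12$. The conclusions, with limits in probability under $\theta_0$, are as follows.
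\begin{itemize}
\item[(a)] For large $M$, the posterior probability of $\{\norm{\vartheta}_{H^\beta}\leq M,\ \norm{\G(\theta)-\G(\theta_0)}\leq M\delta_N\}$ tends to one.
\item[(b)] For large $L$, any sequence of sets of prior probability at most $e^{-LN\delta_N^2}$ has posterior probability tending to zero.
\end{itemize}

\begin{theorem}[Posterior contraction]\label{thm:contr}
Suppose that Assumptions~\ref{as:net}, \ref{as:id}, \ref{as:gen} and~\ref{as:prior} hold. Then for large $M$, the posterior probability of $\{\norm{\theta-\theta_0}\leq M\delta_N\}$ tends to one in probability.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:contr}]
Closed balls of $H^\beta$ are compact in the supremum norm. Combine (a) with statement 2 of Proposition~\ref{prop:stab}, for $\theta'=\theta_0$.
\end{proof}

\begin{remark}
No fixed number of further observation times would improve this rate. Add a function $f(x_1)$ from a ball of $H^\alpha$ to the component $\log c$ of $\theta_0$. This preserves Assumption~\ref{as:gen}, and it adds $f(x_1)$ to the log-concentration at every time. The resulting submodel is ordinary regression on $f$, whose minimax rate is $\delta_N$ \cite{Tsy}.
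\end{remark}

Next we consider functionals $\ang{\theta,\psi}$, such as the population mean of the log-clearance. By Proposition~\ref{prop:stab} and the Riesz representation theorem, for each $\psi\in L^2(\mu_X)$ there is a unique $\bar\psi\in\overline\Theta$ that solves the information equation
\begin{equation}\label{eq:info}
\ang{\I\bar\psi,\I h}=\ang{\psi,h}\qquad\text{for all }h\in\overline\Theta .
\end{equation}
Put $W_N=N^{-1/2}\sum_i\varepsilon^{(i)}\,\I\bar\psi(X^{(i)})$.

\begin{theorem}[Bernstein--von Mises theorem]\label{thm:bvm}
Suppose that the hypotheses of Theorem~\ref{thm:contr} hold, and that $\psi$ and $\varrho$ are $C^\infty$ on $\mathcal X$. Then the posterior law of $T_N=\sqrt N\ang{\theta-\theta_0,\psi}-W_N$ converges weakly, in probability, to $\mathcal N(0,\norm{\I\bar\psi}^2)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:bvm}]
Let $x_{-j}$ denote the covariates other than $x_j$. Testing \eqref{eq:info} against functions of $x_j$ gives
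\[
\Bigl(\int JJ^\top\varrho\,dx_{-j}\Bigr)\bar\psi_j(x_j)=\int\Bigl(\psi-JJ^\top\sum_{l\neq j}\bar\psi_l(x_l)\Bigr)\varrho\,dx_{-j}.
\]
The space $H^\alpha$ is stable under products and under composition with smooth functions. So $x_j\mapsto JJ^\top\varrho$ is bounded in $H^\alpha$, uniformly in $x_{-j}$. The matrix on the left is uniformly positive definite, and hence $\bar\psi_j\in H^\alpha$.

The tuple $(\bar\psi_j)_j/\sqrt N$ thus has norm $O(\delta_N)$ in the reproducing kernel Hilbert space of $\Pi_N$. Let $Z(\vartheta)$ be the associated measurable linear functional, which under $\Pi_N$ is centred Gaussian with variance $O(\delta_N^2)$. By (a), (b) and Theorem~\ref{thm:contr}, for large $M$ the posterior probability of
\[
B_N(M)=\{\norm{\vartheta}_{H^\beta}\leq M,\ \norm{\theta-\theta_0}\leq M\delta_N,\ |Z|\leq M\sqrt N\delta_N^2\}
\]
tends to one. Note that $\sqrt N\delta_N^2\to0$. By compactness, $\norm{\theta-\theta_0}_\infty\to0$ uniformly on $B_N(2M)$.

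Fix $y\in\R$. Put $\theta^y=\theta-y\bar\psi/\sqrt N$, $E_\theta=\G(\theta)-\G(\theta_0)$ and $D_\theta=\sqrt N(\G(\theta)-\G(\theta^y))$. The log-likelihood $\ell_N$ satisfies
\[
\ell_N(\theta)-\ell_N(\theta^y)=\frac1{\sqrt N}\sum_i\bigl(\varepsilon^{(i)}-E_\theta(X^{(i)})\bigr)D_\theta(X^{(i)})+\frac1{2N}\sum_iD_\theta(X^{(i)})^2 .
\]
On $B_N(2M)$, Taylor's theorem gives the pointwise bounds
\[
D_\theta=y\,\I\bar\psi+O(|\theta-\theta_0|+N^{-1/2}),\qquad E_\theta=\I(\theta-\theta_0)+O(|\theta-\theta_0|^2).
\]
Together with \eqref{eq:info}, they yield $\sqrt N\ang{E_\theta,D_\theta}=y\sqrt N\ang{\theta-\theta_0,\psi}+o(1)$.

The functions $D_\theta-y\,\I\bar\psi$ and $E_\theta D_\theta$ tend to zero uniformly, and they are Lipschitz in $\vartheta$ for the supremum norm, uniformly in $N$. A ball of $H^\beta$ has $\epsilon$-entropy $O(\epsilon^{-1/\beta})$ in this norm, with $1/\beta<2$. By the entropy integral bound, the centred empirical processes indexed by $\varepsilon(D_\theta-y\,\I\bar\psi)$ and by $E_\theta D_\theta$ are uniformly $o_P(1)$. Therefore, uniformly on $B_N(2M)$,
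\[
\ell_N(\theta)+yT_N=\ell_N(\theta^y)+\tfrac12y^2\norm{\I\bar\psi}^2+o_P(1).
\]
Exponentiate, integrate over $B_N(2M)$ against $\Pi_N$, and change variables to $\theta^y$. The Cameron--Martin density is $\exp(-yZ+O(\delta_N^2))=1+o(1)$ on the shifted set, and this set contains $B_N(M)$ for large $N$. Hence, under the posterior conditioned on $B_N(2M)$, the expectation of $e^{yT_N}$ tends in probability to $\exp(y^2\norm{\I\bar\psi}^2/2)$. Convergence of these Laplace transforms for every $y$ implies the claim \cite{CR}.
\end{proof}

\section{Application to the two-compartment model}\label{sec:two}

The model \eqref{eq:two} satisfies Assumption~\ref{as:net}, with $s=s_1$ and
\[
c=D/V_1,\qquad k_0=CL/V_1,\qquad k_1=Q/V_1,\qquad k_2=Q/V_2 .
\]
Suppose that the dose is known and multiplicative, for example proportional to weight. Then $(CL,V_1,Q,V_2)$ is multiplicative exactly when $p$ is additive. We have
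\[
\phi=z+k_2,\qquad\chi=z^2+(k_0+k_1+k_2)z+k_0k_2 .
\]
For large $z$,
\[
\frac cF=\sum_{m\geq0}\frac{\partial_t^ms(0,p)}{z^{m+1}},\qquad F=z+(k_0+k_1)-\frac{k_1k_2}{z}+\frac{k_1k_2^2}{z^2}+O(z^{-3}).
\]
So $p$ is a smooth function of $(\partial_t^ms(0,p))_{m\leq3}$, which proves Assumption~\ref{as:id}. All results of Sections~\ref{sec:forward} and~\ref{sec:bayes} therefore apply, with one observation time in place of the four used in \cite{Lie}. For uniqueness, algebraic independence can be weakened to linear independence.

\begin{theorem}\label{thm:two}
Consider the model \eqref{eq:two}, and let $\theta_0\in\Theta$. Suppose that for $j=1,2$, the constant $1$ and the three rate factors of $\theta_{0,j}$ are linearly independent on every subinterval of positive length. Then $\theta_0$ is the only $\theta\in\Theta$ with $\G(\theta)=\G(\theta_0)$. Under Assumption~\ref{as:prior}, the posterior is consistent at $\theta_0$ in the supremum norm.
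\end{theorem}

For power laws, the hypothesis says that for each of two covariates the exponents of $k_0$, $k_1$ and $k_2$ are nonzero and distinct.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
As in the proof of Theorem~\ref{thm:main}, Lemma~\ref{lem:env} reduces the problem to additive maps $p,\tilde p$ on $\Omega$ with $s(t_*,p)=s(t_*,\tilde p)$. Write $k_i=\xi_i\eta_i$ and $\tilde k_i=\tilde\xi_i\tilde\eta_i$, with the first factors defined on $\Omega_1$ and the second on $\Omega_2$. Both $(1,\xi_0,\xi_1,\xi_2)$ and $(1,\eta_0,\eta_1,\eta_2)$ are linearly independent. The \emph{rank} of an element of $S$ is the least number of products needed to write it. It equals the rank of its coefficient matrix with respect to linearly independent families on $\Omega_1$ and $\Omega_2$.

Suppose that $\chi(z,k)$ has its roots in $K$. By Lemma~\ref{lem:ring} they lie in $S$ after shrinking. They are units, because their product is $k_0k_2$, so each has rank one. But their sum $-(k_0+k_1+k_2)$ has rank three. Hence $\chi(z,k)$ is irreducible, and Proposition~\ref{prop:shift} applies. Comparing coefficients in \eqref{eq:shift} gives
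\[
\tilde k_2=k_2+\tau,\qquad\tilde k_0+\tilde k_1=k_0+k_1+\tau .
\]
Let a star denote evaluation at a fixed base point. Since $\tau$ is additive, taking differences of the first equation in both variables yields
\[
(\tilde\xi_2-\tilde\xi_2^*)(\tilde\eta_2-\tilde\eta_2^*)=(\xi_2-\xi_2^*)(\eta_2-\eta_2^*)\not\equiv0 .
\]
So $\tilde\xi_2\in\operatorname{span}\{1,\xi_2\}$ and $\tilde\eta_2\in\operatorname{span}\{1,\eta_2\}$, and $\tau$ is a linear combination of $1$, $\xi_2$, $\eta_2$ and $\xi_2\eta_2$. The coefficient matrix of $k_0+k_1+\tau$ is then block diagonal, of rank $2+\operatorname{rank}\tau$. Since $\tilde k_0+\tilde k_1$ has rank at most two, $\tau=0$. The time courses therefore agree, and Assumption~\ref{as:id} gives $\theta=\theta_0$.

Consistency follows from (a), since by compactness $\norm{\G(\theta)-\G(\theta_0)}$ is bounded away from zero on $\{\norm{\vartheta}_{H^\beta}\leq M,\ \norm{\theta-\theta_0}_\infty\geq\epsilon\}$.
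\end{proof}

We end with three counterexamples for $d_x=2$. In each, $\tau$ is additive and positive, and $\tilde c=ce^{t_*\tau}$. The matrices $A(\tilde k)$ and $A(k)-\tau I$ have the same diagonal and, when $n=2$, the same product of off-diagonal entries. Hence $s(t,\tilde p)=e^{(t_*-t)\tau}s(t,p)$, and the two populations agree at time $t_*$ only. The functions $\xi,\xi_i$ of $x_1$ and $\eta$ of $x_2$ are positive and continuous.

\begin{remark}[One compartment]
For $n=1$, every multiplicative CPM has $k_0=\xi\eta$. Take $\tilde k_0=(\xi+1)(\eta+1)$ and $\tau=\xi+\eta+1$. Thus no CPM of the one-compartment model is identifiable, although this model has only two parameters.
\end{remark}

\begin{remark}[Three independent functions do not suffice]
For $n=2$, take $\tau=\xi+\eta+1$ and
\[
k_1=k_2=\xi\eta,\qquad k_0=\tilde k_1=\frac{\xi^2\eta^2}{(\xi+1)(\eta+1)},\qquad\tilde k_0=\tilde k_2=(\xi+1)(\eta+1).
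\]
If $\xi$ and $\eta$ are strictly monotone, then for both covariates the four functions in Theorem~\ref{thm:two} span three dimensions on every interval.
\end{remark}

\begin{remark}[Exact allometry]
Suppose that the second covariate scales all rates equally, so that $k_i=\xi_i\eta$. This happens with $\eta=w^{-1/4}$ when the weight $w$ acts only through the allometric scaling described in \cite[Section 5]{Lie}. Take $\tau=\eta$ and
\[
\tilde k_0=\Bigl(\xi_0+1+\frac{\xi_1}{\xi_2+1}\Bigr)\eta,\qquad\tilde k_1=\frac{\xi_1\xi_2}{\xi_2+1}\,\eta,\qquad\tilde k_2=(\xi_2+1)\eta .
\]
Such a CPM is not identifiable in $\Theta$. In particular, Theorem~\ref{thm:main} is not explained by a covariate that stands in for time.
\end{remark}

\section{Conclusion}\label{sec:conc}

Under a multiplicative covariate model, generic variation in two covariates can replace variation in time. The exponential modes of the solution can be separated within a single cross-section, and this determines the time course up to a common shift of the eigenvalues. With at least two compartments, a nonzero shift is incompatible with a multiplicative elimination rate. Stability and the statistical results follow from this uniqueness theorem and its linearisation.

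The stability constant comes from a compactness argument. We have no explicit bound for it, and it must deteriorate near the counterexamples of Section~\ref{sec:two}. The results also rely on exact multiplicativity and, as in \cite{Lie}, on the absence of random effects. Quantitative stability, oral dosing, and elimination from peripheral compartments remain open.

\appendix
\section{Auxiliary results}\label{sec:aux}

We use the following form of Ax's theorem \cite[Theorem 3]{Ax}. If $f_1,\dots,f_m$ are holomorphic on a polydisc and linearly independent over $\mathbb Q$ modulo constants, then $\C(f_1,\dots,f_m,e^{f_1},\dots,e^{f_m})$ has transcendence degree at least $m+1$ over $\C$.

\begin{proof}[Proof of Lemma~\ref{lem:LW}]
We first show that a holomorphic $f$ with $f,e^f\in\overline K$ is additive. There are $L$ functions, each defined on $\Omega_1$ or on $\Omega_2$, that generate a field over which $f$ and $e^f$ are algebraic. On $\Omega_1^l\times\Omega_2^l$, consider the $l^2$ functions $f_{ij}=f(\omega_1^{(i)},\omega_2^{(j)})$. Together with their exponentials, they generate a field of transcendence degree at most $lL$.

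If $f$ is not additive, then $\partial\partial'f\not\equiv0$ for some partial derivatives $\partial$ on $\Omega_1$ and $\partial'$ on $\Omega_2$. Applying $\partial$ in $\omega_1^{(i)}$ and $\partial'$ in $\omega_2^{(j)}$ annihilates the constants and all the functions except $f_{ij}$. So the $f_{ij}$ are linearly independent modulo constants. Ax's theorem gives $l^2<lL$, which is false for $l\geq L$.

Now take a nontrivial linear relation among the $e^{f_i}$ with the fewest terms. After relabelling and dividing by the first term, it reads $1+\sum_{i=2}^{m'}b_ie^{f_i-f_1}=0$, with $m'\geq2$ and $0\neq b_i\in\overline K$. The field $K$ is closed under partial derivatives, and hence so is $\overline K$. Any partial derivative of the relation is a shorter relation, so each of its terms vanishes. Thus $b_2e^{f_2-f_1}$ is a nonzero constant, and $e^{f_2-f_1}\in\overline K$. Then $f_2-f_1$ is additive, a contradiction.
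\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ring}]
Each statement involves finitely many elements of $S$. These lie in a subring $R_1\otimes_\C R_2$, where $R_j$ is a finitely generated algebra of holomorphic functions on $\Omega_j$. Each $R_j$ is a domain, so it is the coordinate ring of an irreducible affine variety $W_j$. Rosenlicht's theorem \cite{Ros} states that an invertible regular function on a product of irreducible varieties is a product of regular functions on the factors. This proves the second statement.

For the first, invert a nonzero element of each $R_j$ so that $W_j$ becomes smooth, and shrink $\Omega_j$ so that this element has no zeros. Then $W_1\times W_2$ is smooth and irreducible, so $R_1\otimes R_2$ is integrally closed.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coord}]
Let $W_1$ and $W_2$ be the Zariski closures of the images of $(e^u,\xi)$ and $(e^v,\eta)$. They are irreducible. A polynomial vanishes identically at $(e^u,\xi,e^v,\eta)$ exactly when it vanishes on $W_1\times W_2$. By freeness, the projection of $W_j$ to the first $r$ coordinates is dominant. On a dense Zariski open subset of the smooth locus of $W_j$, it is therefore a submersion into $(\C\setminus\{0\})^r$. Choose a point in the product of these subsets at which $R\neq0$. Local holomorphic sections of the two projections through this point, composed with the exponential map, give $\xi'$ and $\eta'$.
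\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:env}]
We use the following facts about complex analytic sets \cite[Section 5]{Chirka}. Arbitrary intersections of analytic sets are analytic, the irreducible components of an analytic set form a locally finite family, and the regular locus of each component is connected and dense in it.

Let $Z_j$ be the common zero set of all entire functions that vanish on $w_j([0,1])$. Taking one variable at a time shows that $G(z_1+z_2)=0$ on $Z_1\times Z_2$. Finitely many irreducible components of $Z_j$ cover the compact set $w_j([0,1])$. Their preimages are closed and cover $[0,1]$. Hence the open intervals $I_j$ that $w_j$ maps into a single component $Y_j$ have dense union.

Let $\hat w_j$ parametrise an open piece of the regular locus of $Y_j$ by a polydisc, or be constant if $Y_j$ is a point. Property 1 holds by construction. By the identity theorem, applied in one variable at a time, an entire function that vanishes on $\hat w_1(\Omega_1)\times\hat w_2(\Omega_2)$ vanishes on $Y_1\times Y_2$. This gives property 2.
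\end{proof}

\end{document}
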